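# Primal-dual mirror descent for truss topology design in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the truss topology design problem in which any two of $n$ given nodes may be joined by a bar. This linear program has on the order of $n^2$ constraints and is a standard target of huge-scale optimization. We show that it can be solved to relative accuracy $\varepsilon$, together with its dual, without listing the constraints. Let the nodes have integer coordinates and diameter $\Delta$. For every planar set of nodes and supports, a deterministic mirror descent method needs $n\cdot\mathrm{poly}(\log\Delta,1/\varepsilon)$ arithmetic operations. For every node set in space with $s$ supports it needs $n^{1+o(1)}\mathrm{poly}(s,\log\Delta,1/\varepsilon)$ operations. In every fixed dimension and for any supports, the first bound also holds for cubic lattices and for Michell's problem, where extra joints may be placed anywhere. The bounds involve neither the size of a solution nor a condition number.

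**Keywords:** mirror descent, truss topology design, Michell truss, huge-scale optimization, primal-dual method, relative accuracy.

## 1. Introduction

Michell [1] asked for the lightest truss that carries a given load. Once the possible joints are fixed, this is a linear program [2], and the same program gives the stiffest truss of a given volume [3]. With $n$ nodes there are $m=n(n-1)/2$ candidate bars. For this reason the problem became the main application of the primal-dual subgradient methods of [4, 5], which use sparsity to make each iteration cheap. These methods still store all $m$ constraints, and their iteration count depends on the Euclidean size of the solution. The best general bound known to us is $\tilde O(n^{2.5}\log(1/\varepsilon))$, given by an interior point method [6].

In the present paper the dependence on $n$ is reduced to nearly linear, at the price of a polynomial dependence on $1/\varepsilon$. The method returns a truss in exact equilibrium with the load and a dual solution that certifies its weight. Two difficulties have to be overcome. First, no sparse set of bars is nearly optimal for all loads, so the bars must be chosen during the run. Second, small strains allow very large displacements when some nodes are nearly collinear or coplanar, so the steps must adapt to such degeneracy at every scale.

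Section 2 describes the method and reduces the problem to a crude solution of the dual. Section 3, the main part of the paper, constructs such a solution for arbitrary nodes in the plane and in space. Section 4 treats lattices and Michell's problem. Section 5 compares the results with earlier work and gives examples of the two difficulties.

## 2. Mirror descent for the truss topology design problem

Fix $d\ge2$. All constants, written $C$ or $O(1)$, may depend on $d$. We count exact operations on real numbers, including square roots, exponentials and rounding.

Let $P\subset\mathbb Z^d$ be a set of $n$ nodes that affinely spans $\mathbb R^d$. Let $\Delta$ be its diameter and put $L=5+\lfloor\log_2\Delta\rfloor$. Note that $\ln n=O(L)$. Let $S\subseteq P$ be the set of supports, and let $X$ be the space of fields $u:P\to\mathbb R^d$ that vanish on $S$. Put
$$E_u(a,b)=\langle u(a)-u(b),a-b\rangle,\qquad e_{ab}(u)=\frac{E_u(a,b)}{|a-b|^2},\qquad \|u\|=\max_{a\ne b}|e_{ab}(u)|.$$
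The number $e_{ab}(u)$ is the strain of the bar $ab$. A *rigid motion* is a field $r(x)=t+Ax$ with $A$ skew-symmetric; it has zero strain. A load $f:P\to\mathbb R^d$ is *balanced* if $\langle f,r\rangle=0$ for all rigid motions $r\in X$.

For $w=(w_{ab})$ define $\langle Bw,u\rangle=\sum w_{ab}e_{ab}(u)$. For a balanced load, the problem and its dual are
$$W(f)=\min\{\|w\|_1:\ Bw=f\text{ on }X\}=\max\{\langle f,u\rangle:\ u\in X,\ \|u\|\le1\}.\tag{1}$$
Here $w_{ab}$ is the force in a bar times its length. The least compliance at unit volume is $W(f)^2$, and the bar volumes $|w_{ab}|/\|w\|_1$ give compliance at most $\|w\|_1^2$ (see [3]). An *$\varepsilon$-solution* is a feasible pair $(w,u)$ with $\|w\|_1\le(1+\varepsilon)\langle f,u\rangle$, where $w$ is given by its nonzero entries.

A finite family of vectors in $\mathbb R^D$ contains a basis of its span in which all members have coordinates of modulus at most $2^D$. For fixed $D$, Gaussian elimination with the largest pivot finds one in linear time. Following [7], we call it a *spanner*.

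Put $F_u(a,b)=\langle u(a),b-a\rangle$. This function is affine in $b$, and $E_u(a,b)=-F_u(a,b)-F_u(b,a)$. The functions $F_r$ with $r$ rigid are exactly the antisymmetric biaffine functions.

**Lemma 1.** *If $\lambda:P\to(0,\infty)$ and $|E_u(a,b)|\le\lambda(a)\lambda(b)$ on $P\times P$, then some rigid motion $r$ satisfies $|F_{u-r}(a,b)|\le C\lambda(a)\lambda(b)$ on $P\times P$.*

**Proof.** Let $p_0,\dots,p_d$ be an affine basis with barycentric coordinates $\beta_i$. Define $r$ by $F_r(p_i,p_j)=\frac12(F_u(p_i,p_j)-F_u(p_j,p_i))$. Expand $F_u(a,b)$ in $b$, substitute $F_u(a,p_j)=-E_u(a,p_j)-F_u(p_j,a)$, and expand in $a$. This gives
$$F_{u-r}(a,b)=-\sum_j\beta_j(b)E_u(a,p_j)+\frac12\sum_{i,j}\beta_i(a)\beta_j(b)E_u(p_i,p_j).\tag{2}$$
Take the $p_i$ from a spanner of the vectors $(a,1)/\lambda(a)$. Then $|\beta_i(a)|\le C\lambda(a)/\lambda(p_i)$, and the bound follows. □

We use the entropic smoothing $\Phi(u)=\ln\sum_{ab}2\cosh e_{ab}(u)$. It satisfies
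$$\|u\|\le\Phi(u),\qquad\Phi(0)=\ln 2m,\qquad\Phi(u+v)\le\Phi(u)+\langle\nabla\Phi(u),v\rangle+\tfrac12\|v\|^2.\tag{3}$$
Its gradient is $Bw(u)$, where $w_{ab}(u)=\sinh e_{ab}(u)/\sum_{a'b'}\cosh e_{a'b'}(u)$. It involves all $m$ bars, but it has a sparse substitute.

**Lemma 2.** *Let $\|u\|\le M$, $M\ge1$ and $0<\gamma<1$. In $n(LM/\gamma)^{O(1)}$ operations one can list a vector $w$ such that $\|w\|_1\le1$ and $|\langle Bw-\nabla\Phi(u),v\rangle|\le\gamma\|v\|$ for all $v$.*

**Proof.** Let $\theta=\gamma/(CM)$ with $C$ large. We first group the bars by length, as in [8]. Assign each bar to the largest pair of equal dyadic cubes that contain its ends and whose distance is at least $1/\theta$ times their side. Only $O(L)$ side lengths occur, and by maximality the distance is $O(1/\theta)$ times the side. Thus the bars are partitioned into blocks $P'\times P''$, and each node lies in $O(L\theta^{-d})$ blocks. The lengths in a block equal some $\rho$ up to a factor $1\pm C\theta$.

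Next we group by strain. We have $E_u(a,b)=\langle Y_a,Z_b\rangle$, where
$$Y_a=(\langle u(a),a\rangle,\,1,\,-u(a),\,-a),\qquad Z_b=(1,\,\langle u(b),b\rangle,\,b,\,u(b)).$$
In each block express the $Y_a$ and the $Z_b$ in their respective spanners. Split $P'$ and $P''$ according to these coordinates, rounded to multiples of $\theta$. The product of a vector of one spanner with a vector of the other is $O(M\rho^2)$. So the strain varies by at most $C\theta M$ on each new block, and each node lies in $L\theta^{-O(1)}$ new blocks. In the formula for $w(u)$, replace every strain by that of one bar of its block. The resulting $\bar w$ is constant on blocks, $\|\bar w\|_1\le1$, and $\|\bar w-w(u)\|_1\le C\theta M$.

It remains to make each block sparse. For probability measures $\mu',\mu''$ on $P',P''$ with means $\bar a,\bar b$,
$$\int E_v\,d(\mu'\otimes\mu'')=\sum_a\mu'_a\langle v(a),a-\bar b\rangle+\sum_b\mu''_b\langle v(b),b-\bar a\rangle.\tag{4}$$
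A probability measure $\mu$ on $k$ points is the average of two probability measures with the same mean, each on at most $k/2+d+2$ points. To see this, start from $t\equiv1/2$ in $[0,1]^k$. Repeatedly move $d+3$ fractional coordinates until one reaches $0$ or $1$, keeping $\sum t_a$, $\sum t_a\mu_a$ and $\sum t_a\mu_aa$ fixed. After $O(k)$ operations take $2t\mu$ and $2(1-t)\mu$.

Split both measures in this way and replace $\mu'\otimes\mu''$ by $\frac12(\mu_1'\otimes\mu_1''+\mu_2'\otimes\mu_2'')$. This preserves (4). Start from uniform measures and recurse to depth $\lceil\log_2(|P'|+|P''|)\rceil$. We obtain a probability measure on $O(|P'|+|P''|)$ bars. Distribute the total of $\bar w$ over the block according to it. This preserves the $\ell_1$ norm and the sum $\sum\bar w_{ab}E_v(a,b)/\rho^2$. Over all blocks it therefore changes $\langle B\bar w,v\rangle$ by at most $C\theta\|v\|$. □

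An *$\alpha$-oracle* $\mathcal O$ takes a balanced load $g$ and returns $v\in X$ with $\|v\|\le1$ and $\langle g,v\rangle\ge W(g)/\alpha$. Given $g$ and a trial value $\tau>0$, put $\delta=\varepsilon/\alpha$ and $u^0=0$. For $k=0,1,\dots$ let $w^k$ be given by Lemma 2 at $u^k$ with $\gamma=\delta/4$, and let $v^k=\mathcal O(g/\tau-Bw^k)$. The method is
$$\boxed{\begin{aligned}&u^{k+1}=u^k+\tfrac\delta2v^k,&&\text{if }\langle g/\tau-Bw^k,v^k\rangle>\delta,\\&\text{stop and return }\tau w^k,&&\text{otherwise.}\end{aligned}}\tag{5}$$
On the $2m$ probabilities proportional to $\exp(\pm e_{ab}(u^k))$, this is a mirror descent step with the entropy prox-function. Apart from the sparse gradient, it is the scheme used for transshipment in [9, 10].

**Theorem 1.** *Suppose there is an $\alpha$-oracle that costs $T\ge n$ operations per call. Then for $0<\varepsilon<1$ an $\varepsilon$-solution of (1) with $n(\alpha L/\varepsilon)^{O(1)}$ bars can be found in $T(\alpha L/\varepsilon)^{O(1)}$ operations.*

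**Proof.** Assume $\varepsilon\le1/4$. By (3), a step of (5) changes $\Phi(u)-\langle g,u\rangle/\tau$ by at most $\frac\delta2(-\delta+\frac\delta4)+\frac{\delta^2}8=-\frac{\delta^2}4$. Allow $N=\lfloor4\delta^{-2}\ln2m\rfloor+1$ steps, so that Lemma 2 applies with $M=N$. There are two outcomes.

- If the method does not stop, then $\|u^N\|<\langle g,u^N\rangle/\tau$. A multiple of $u^N$ is then dual feasible with value $\tau$.
- If it stops, it returns $w$ with $\|w\|_1\le\tau$ and $W(g-Bw)\le\varepsilon\tau$.

Let $\tau_0=\langle g,\mathcal O(g)\rangle$, which is positive unless $g=0$ on $X$. Try $\tau=(1+\varepsilon)^j\tau_0$ for $j=1,2,\dots$ until the method stops. Since $W(g)\le\alpha\tau_0$, this takes $O(\varepsilon^{-1}\ln2\alpha)$ runs. We obtain a dual feasible field of some value $V$, and a vector $w$ with $\|w\|_1\le(1+\varepsilon)V$ and $W(g-Bw)\le2\varepsilon V$.

Apply this to $f$, keep the dual field and its value $V$, and then apply it repeatedly to the residual load. Each repetition at least halves $W$ of the residual. After $O(L)$ repetitions the total weight is at most $(1+6\varepsilon)V$, and the residual $g$ has $W(g)\le\varepsilon V/\Delta^2$. It now suffices to carry $g$ exactly with weight $C\Delta^2W(g)$ and to rescale $\varepsilon$.

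Take points $p_j$ and $s_i$ from spanners of $\{(a,1):a\in P\}$ and $\{(s,1):s\in S\}$. All lengths are at least $1$, so $\langle g,v\rangle=\sum z_{ab}E_v(a,b)$ on $X$ for some $z$ with $\|z\|_1\le W(g)$. Write each $E_v$ through $F_v$ and expand the second argument in the $p_j$. For rigid $v$, the terms $F_v(s,p_j)$ with $s\in S$ can also be expanded in the $s_i$. Hence there is a functional
$$\Lambda(v)=\sum_{a\notin S,\,j}x_{aj}F_v(a,p_j)+\sum_{i,j}y_{ij}F_v(s_i,p_j),\qquad\|x\|_1+\|y\|_1\le CW(g),$$
that equals $g$ on $X$ and vanishes on all rigid motions. These requirements are separate linear systems of constant size, one for each $a$ and one for $y$. We find their least $\ell_1$ solutions in $O(n)$ operations. Finally $\Lambda(v)=\Lambda(v-r)$, and (2) writes this as a combination of $O(n)$ quantities $E_v(a,b)$ whose coefficients have total modulus at most $CW(g)$. Multiplying the coefficients by $|a-b|^2$ gives the required truss. □

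## 3. Arbitrary nodes in the plane and in space

To build an oracle it suffices to find a set $\mathcal Z\subset X$ with three properties:

- $\|z\|\le\alpha_1$ for all $z\in\mathcal Z$;
- every dual feasible $u$ lies in $\alpha_2\mathcal Z$, up to a rigid motion in $X$;
- balanced loads can be maximized over $\mathcal Z$ quickly.

The maximizer divided by $\alpha_1$ is then the answer of an $\alpha_1\alpha_2$-oracle.

**Partitions of unity.** For $k=0,\dots,L$ put $h_k=2^{k-4}$. Choose nested maximal $h_k$-separated subsets $P=N_0\supseteq\dots\supseteq N_L$ of $P$. The set $N_L$ is a single point. A *cell* of level $k$ is a pair $Q=(c,k)$ with $c\in N_k$. When a cell is understood, $c$ is its center and $h=h_k$.

Normalizing smooth radial bumps gives, for each level, functions $\varphi_Q\ge0$ with sum $1$ on $\{x:\operatorname{dist}(x,P)\le h\}$. There they satisfy $|\nabla\varphi_Q|\le C/h$ and $|\nabla^2\varphi_Q|\le C/h^2$, and they vanish with their derivatives when $|x-c|\ge3h$.

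A *link* $e=Q'Q$ is a pair of cells of levels $k-1,k$ whose centers are at distance at most $5h_k$. Put $\varphi_e=\varphi_{Q'}\varphi_Q$. For any fields $r_Q$, telescoping over the levels gives
$$r_{(a,0)}(a)=r_{\rm top}(a)+\sum_{e=Q'Q}\varphi_e(a)\,(r_{Q'}-r_Q)(a),\qquad a\in P,\tag{6}$$
where "top" is the cell of level $L$.

A *diamond* $D=(Q',Q,\tilde Q,Q'')$ consists of distinct cells $Q,\tilde Q$ of one level, both linked to $Q'$ below and to $Q''$ above. Each cell lies in $O(1)$ links and diamonds. Given rigid motions $y_e$ on the links, put
$$y_D=y_{Q'Q}+y_{QQ''}-y_{Q'\tilde Q}-y_{\tilde QQ''}.$$

**Local norms.** Put $\lambda_Q(x)=(1+|x-c|/h)^2$ and define
$$|v|_Q=\max_{a,b\in P}\frac{|F_v(a,b)|}{h^2\lambda_Q(a)\lambda_Q(b)},\qquad\Xi_Q=\{\xi\in\mathbb R^d:\ |\langle\xi,b-c\rangle|\le h\lambda_Q(b)\ \ \forall b\in P\}.$$
Let $\sigma_Q=\max_{\xi\in\Xi_Q}|\xi|\ge1$. This number measures how flat $P$ looks from $Q$. All three objects change by at most a constant factor when the level changes by $O(1)$ and the center by $O(h)$. For a link, a diamond or another such local configuration we use those of any one of its cells.

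They are cheap to compute up to constant factors. For each cell store a spanner of the vectors $(b,1)$ with $b\in P$ and $|b-c|\le3h$. For $Q=(c,k)$ and each $i\ge k$, take the stored nodes of one cell of level $i$ centered within $h_i$ of $c$. Every node $b$ is a bounded affine combination of nodes $p$ from this list with $\lambda_Q(p)\le C\lambda_Q(b)$. So, for $\Xi_Q$ and for the norm of a rigid motion, we may replace $P$ by these $O(L)$ nodes. Linear optimization over the resulting polytopes costs $L^{O(1)}$ operations.

We need two facts. First, $|a-b|^2\le h^2\lambda_Q(a)\lambda_Q(b)$. So if $\|u\|\le1$, Lemma 1 gives rigid motions $r_Q$ with
$$|u-r_Q|_Q\le C.\tag{7}$$
We may require $r_Q(p)=u(p)$ at any one node $p$ within $O(h)$ of $c$. Indeed, the translation $t=(u-r_Q)(p)$ has $F_t(a,b)=F_{u-r_Q}(p,b)-F_{u-r_Q}(p,a)$, so $|t|_Q\le C$. At level $0$ we always take $p=c$.

Second, let $p,p'$ be nodes within $O(h)$ of $c$ with $|p'-p|\ge h/C$, and let $\nu$ be the unit vector along $p'-p$. For a rigid motion $r$ with linear part $A$,
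$$|r|_Q\le1\quad\Longrightarrow\quad A\nu\in C\,\Xi_Q.\tag{8}$$
This follows from $\langle A(p'-p),b-c\rangle=F_r(p',b)-F_r(p',c)-F_r(p,b)+F_r(p,c)$.

**Correctors.** For the rest of this section $d\le3$. Cutting off a rigid motion by $\varphi_e$ can strain short bars heavily. We compensate with quadratic polynomials.

**Lemma 3.** *For each diamond $D$ there is an explicit linear map $r\mapsto q=q_D[r]$ from rigid motions to quadratic polynomials with the following property. If $|r|_D\le1$ and $|A|\le\sigma_D$, then*
$$|q|\le Ch^2,\qquad|r-\nabla q|\le Ch$$
*on the convex hull of the nodes within $O(h)$ of $c$.*

**Proof.** Write $\xi\wedge\eta=\xi\eta^T-\eta\xi^T$. Suppose that $A=A_0+\sum_{i\le2}\xi_i\wedge\eta_i$ with $|A_0|,|\eta_i|\le C$ and $\xi_i\in C\Xi_D$. Put
$$q(x)=F_r(c,x)+\sum_i\langle\xi_i,x-c\rangle\langle\eta_i,x-c\rangle.$$
Then $r-\nabla q=A_0(x-c)-2\sum_i\langle\xi_i,x-c\rangle\eta_i$. The bounds $|F_r(c,x)|\le Ch^2$ and $|\langle\xi_i,x-c\rangle|\le Ch$ hold at nearby nodes and pass to their convex hull. So it suffices to find such a decomposition in which each product $\xi_i\eta_i^T$ is linear in $A$.

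Let $\nu$ be the direction between the centers of $Q$ and $\tilde Q$, whose distance lies in $[h,10h]$. Take $\xi_1=A\nu$ and $\eta_1=\nu$, as (8) permits. For $d=2$ we have $A=\xi_1\wedge\eta_1$, and we are done.

For $d=3$ write $Ax=\omega\times x$. Then $\xi\wedge\eta$ has angular velocity $\eta\times\xi$, and $A-\xi_1\wedge\eta_1$ has angular velocity $\langle\omega,\nu\rangle\nu$. Fix $\xi_2\in\Xi_D$ with $|\xi_2|\ge\sigma_D/C$. Then
$$\langle\omega,\nu\rangle\nu=\frac{\langle\omega,\nu\rangle\,(\xi_2\times\nu)}{|\xi_2|^2}\times\xi_2+\frac{\langle\omega,\nu\rangle\langle\xi_2,\nu\rangle}{|\xi_2|^2}\,\xi_2 .$$
Since $|\omega|\le\sigma_D$ and $|\langle\xi_2,\nu\rangle|\le C$, the two terms give bounded $\eta_2$ and $A_0$. □

For a family $y=(y_e)$ of rigid motions define the field
$$\Psi(y)=\sum_e\varphi_e\,y_e-\sum_D\varphi_{Q'}\varphi_{\tilde Q}\varphi_{Q''}\,q_D[y_D]\,\nabla\varphi_Q.$$
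It is linear in $y$, and the coefficients of $y\mapsto\langle g,\Psi(y)\rangle$ can be found in $nL^{O(1)}$ operations. If $\|u\|\le1$, then (6) and (7) give
$$u=r_{\rm top}+\Psi(y),\qquad y_{Q'Q}=r_{Q'}-r_Q,\qquad|y_e|_e\le C,\qquad y_D=0.\tag{9}$$
The next lemma is a converse in which the equations $y_D=0$ are relaxed.

**Lemma 4.** *If $|y_e|_e\le C$ for all links, and the linear part of each $y_D$ has norm at most $C\sigma_D$, then $\|\Psi(y)\|=O(L)$.*

**Proof.** Fix a bar $ab$ of length $\ell$ and direction $\zeta$. Let $j$ be the least level with $h_j\ge\ell$.

Consider first the terms of $\Psi$ that contain a cell of level below $j$. Only $O(L)$ of them are nonzero at $a$. Each of these has $h=O(\ell)$ and contributes at most $C(h+\ell)^2+Ch\ell=O(\ell^2)$ to $F_\Psi(a,b)$. The same holds at $b$. So these terms contribute $O(L)$ to the strain.

The other terms are smooth on the segment $ab$. Their strain is the mean over the segment of the derivative $\partial=\partial_\zeta$ of their $\zeta$-component. For a rigid motion this component is constant on the segment. The links therefore give $\sum_e\partial\varphi_e\,\langle y_e,\zeta\rangle$. Collect the terms in which the derivative falls on a function $\varphi_Q$ of level $k$.

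For $k=L$ they vanish. For $k=j$ there are $O(1)$ nonzero terms, each at most $C|F_{y_e}(a,b)|/(h_j\ell)\le C$. For $j<k<L$, use $\sum\varphi_Q=1$ and $\sum\partial\varphi_Q=0$ on each level. The sum of the terms is then
$$\sum_{Q',Q,Q''}\varphi_{Q'}\varphi_{Q''}\,\partial\varphi_Q\,\langle y_{Q'Q}+y_{QQ''},\zeta\rangle=\sum_D\gamma_D\langle y_D,\zeta\rangle,\qquad\gamma_D=\varphi_{Q'}\varphi_{\tilde Q}\varphi_{Q''}\,\partial\varphi_Q,$$
where $D$ runs over the diamonds with middle level $k$. Adding their correctors gives
$$\sum_D\bigl(\gamma_D\langle y_D-\nabla q_D[y_D],\zeta\rangle-q_D[y_D]\,\partial\gamma_D\bigr).$$
At each point $O(1)$ summands are nonzero, and for these both $a$ and $b$ are within $O(h)$ of $c$. We have $|\gamma_D|\le C/h$ and $|\partial\gamma_D|\le C/h^2$, so each summand is $O(1)$ by Lemma 3. Summing over $k$ finishes the proof. □

Call $Q$ a *support cell* if some support lies within $3h$ of $c$. Fix one such support $s_Q$.

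**Theorem 2.** *For $d=2$, any nodes and any supports, an $\varepsilon$-solution of (1) can be found in $n(L/\varepsilon)^{O(1)}$ operations.*

**Proof.** In the plane $|A|=|A\nu|$. By (8), the condition on diamonds in Lemma 4 therefore follows from the condition on links. If $S=\varnothing$, take $\mathcal Z=\{\Psi(y):|y_e|_e\le1\}$. Maximization over it separates over the links, and (9) and Lemma 4 give an $O(L)$-oracle.

Let $S\ne\varnothing$. Call a nonempty set $G\subseteq S$ *isolated at level $k$* if $\operatorname{diam}G\le h_k$ and $\operatorname{dist}(G,S\setminus G)\ge10h_k$. A support cell of level $k$ is a *$G$-cell* if $s_Q$ lies in such a set $G$, and it is *pinned* if there is no such set. The support cells of level $0$ are $\{s\}$-cells, and the top cell is an $S$-cell.

If a $G'$-cell of level $k-1$ is linked to a $G$-cell of level $k$, then $G'=G$. Indeed, their chosen supports are less than $10h_k$ apart, so $G'$ meets $G$. The diameter of each set is less than the separation of the other, so each contains the other.

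We now choose the motions in (7) for a dual feasible $u$. For a pinned cell we may take $r_Q=0$. To see this, let $s=s_Q$. The supports within $h/2$ of $s$ do not form an isolated set, so some support $s'$ has $h/2<|s'-s|\le11h$. Normalize $r_Q=A(x-s)$, and let $\nu$ be the direction of $s'-s$. Since $u(s')=0$, the bound (7) at $s'$ gives $\xi=A\nu\in C\Xi_Q$. As $A=\xi\wedge\nu$,
$$F_{r_Q}(a,b)=\langle\xi,b-s\rangle\langle\nu,a-s\rangle-\langle\nu,b-s\rangle\langle\xi,a-s\rangle.$$
Hence $|r_Q|_Q\le C$, and (7) remains true with $r_Q=0$.

For each isolated set $G$, fix a point of $G$ and let $R_G$ be the unit infinitesimal rotation about it. The $G$-cells of level $k$ are within $O(h)$ of each other. So in (7) we may give them all the same motion, of the form $\omega_{G,k}R_G$.

Let $\mathcal Z$ consist of the fields $r_{\rm top}+\Psi(y)$ that satisfy the following conditions:

- $r_Q=0$ on pinned cells, and $r_Q=\omega_{G,k}R_G$ on the $G$-cells of level $k$;
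- $y_{Q'Q}=r_{Q'}-r_Q$ on links between support cells;
- $|y_e|_e\le1$ on all links.

By (9), every dual feasible field lies in $C\mathcal Z$. By Lemma 4, $\|z\|=O(L)$ on $\mathcal Z$. At a support $s$ only support cells contribute to $\Psi$, and their diamonds have $y_D=0$. So (6) gives $z(s)=r_{(s,0)}(s)=0$, and $\mathcal Z\subset X$.

Maximization over $\mathcal Z$ separates over the remaining links and over the sets $G$. For each $G$ there are at most $L+1$ variables $\omega_{G,k}$, with bounds on some of them and on their consecutive differences. Such a program is solved in $L^{O(1)}$ operations. We obtain an $O(L)$-oracle of cost $nL^{O(1)}$, and Theorem 1 applies. □

In space the condition on diamonds is a real restriction: it limits the torsion of thin rods. We show that it is equivalent, up to constants, to the constraints of a network flow.

**Theorem 3.** *For $d=3$, any nodes and $s$ supports, an $\varepsilon$-solution of (1) can be found in $n^{1+o(1)}\bigl((s+1)L/\varepsilon\bigr)^{O(1)}$ operations.*

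**Proof.** In Steps 1–4 we assume $S=\varnothing$. Write $\omega(r)$ for the angular velocity of $r$, and fix a small absolute constant $\theta>0$.

*Step 1: thin links.* For a link $Q'Q$, consider the nodes within $100h$ of the center $c$ of $Q$, and let $p$ be the farthest from $c$. Call the link *thin* if $p=c$ or if all these nodes are within $\theta h$ of the line $cp$. Otherwise (8) applies to two directions at an angle bounded away from $0$ and $\pi$, and gives $|\omega(r)|\le C\sigma_Q|r|_Q$. So the diamond condition of Lemma 4 is automatic unless all four links are thin.

Near a thin link of levels $k-1,k$, the points of $N_{k-1}$ are $h/2$-separated and lie within $\theta h$ of a line. They are therefore ordered along it. One of them is between two others exactly when it lies in the open ball having those two as a diameter. In particular, betweenness does not depend on the line used.

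Replace each thin link from $(c',k-1)$ to $(c,k)$ by a path. The path runs on level $k-1$ through the consecutive points from $c'$ to $c$, and then goes up to $(c,k)$. By *edges* we mean the horizontal steps of these paths and all vertical steps $(p,k-1)\to(p,k)$ with $p\in N_k$. Our variables are rigid motions $y_e$ on the edges and on the links that are not thin. Reversing an edge changes the sign of its variable. On a thin link, $y$ is defined as the sum along its path, which has $O(1)$ edges.

*Step 2: faces.* Take a diamond with four thin links and middle cells $(c,k)$ and $(\tilde c,k)$. All points of its paths lie within $20h$ of $c$, so they are ordered along one line. After cancellation, $y_D$ is the sum of $y$ around the rectangle between $c$ and $\tilde c$ on levels $k-1,k$. Cut this rectangle at the intermediate points of $N_k$. It becomes a sum of $O(1)$ cycles
$$(p,k-1)\to\dots\to(p',k-1)\to(p',k)\to(p,k)\to(p,k-1),$$
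where $p,p'$ are consecutive in $N_k$. We call the cycles obtained in this way *faces*, identifying a cycle with its reverse. For a face $H$ traversed as displayed, let $\nu_H$ be the direction of $p'-p$ and let $y_H$ be the sum of $y$ around it.

Two faces that share an edge lie near one line, namely the line of the face of higher or equal level. Hence their directions are nearly parallel. A horizontal edge is the top of at most one face and lies in the bottom of at most one. A vertical edge has at most one face on each side. If two faces sharing an edge are oriented so that their directions nearly agree, they traverse that edge in opposite ways.

*Step 3: the flow.* For each edge $e$ that lies in a face, let $\nu_e$ be the direction of one such face and put $t_e=\langle\omega(y_e),\nu_e\rangle$. Suppose $|y_e|_e\le C$ and $e\in H$. By (8), $\omega(y_e)$ is within $C\sigma_H$ of both lines $\mathbb R\nu_e$ and $\mathbb R\nu_H$. Its projections on these lines thus have equal lengths up to $C\sigma_H$. Since the lines are nearly parallel,
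$$\omega(y_e)=\operatorname{sign}\langle\nu_e,\nu_H\rangle\;t_e\,\nu_H+O(\sigma_H).$$
Summing around the face gives
$$\omega(y_H)=\nu_H\sum_{e\in H}\iota_{He}t_e+O(\sigma_H).\tag{10}$$
Here $\iota_{He}=\pm1$ is the orientation of $e$ in $H$ times $\operatorname{sign}\langle\nu_e,\nu_H\rangle$. Reversing $H$ changes both factors, so $\iota_{He}$ does not depend on the orientation of $H$. By Step 2, an edge lies in at most two faces, and then its two signs are opposite.

Let $R_e$ be a rigid motion of least norm $|\cdot|_e$ subject to $\langle\omega(R_e),\nu_e\rangle=1$. Consider the constraints
$$|t_e|\le1/|R_e|_e,\qquad\Bigl|\sum_{e\in H}\iota_{He}t_e\Bigr|\le\sigma_H.\tag{11}$$
They describe a circulation in a graph of size $O(nL)$. Its vertices are the faces and one extra vertex. Each edge $e$ joins its two faces, or joins its only face to the extra vertex. Each face $H$ is also joined to the extra vertex with capacity $\sigma_H$.

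Let $\mathcal Z$ consist of the following fields $\Psi(y)$. On edges of faces, $y_e=y_e^0+t_eR_e$, where $t$ satisfies (11), $|y^0_e|_e\le1$ and $\langle\omega(y_e^0),\nu_e\rangle=0$. All other variables satisfy $|y_e|_e\le1$. By Step 1, (10) and Lemma 4, $\|z\|=O(L)$ on $\mathcal Z$.

Conversely, let $\|u\|\le1$. Give every edge and link the difference of the motions (7) at its ends. This agrees with the definition of $y$ on thin links, and all $y_H$ vanish. By (10) and the choice of $R_e$, the vector $t/C$ satisfies (11). Hence $u-r_{\rm top}\in C\mathcal Z$.

*Step 4: the cost.* Maximization over $\mathcal Z$ consists of separate local problems and one minimum-cost circulation problem. By [11], such a problem with $M$ arcs and integer data bounded by $U$ is solved exactly and deterministically in $M^{1+o(1)}\log^2U$ operations.

The capacities in (11) are at least $1$, because a unit rotation about $c$ has norm at most $1$. They are at most $2^{O(L)}$, because $P$ contains a nondegenerate integer tetrahedron. Rounding them down loses at most a factor $2$. The feasible set contains the cube $|t_e|\le1/C$. So rounding the costs to multiples of $2^{-CL}$ times the largest modulus loses at most another factor $2$. We obtain an $\alpha$-oracle with $\alpha=O(L)$ and cost $n^{1+o(1)}L^{O(1)}$.

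*Step 5: supports.* Let $g$ be balanced for a general $S$. Map all fields by $u\mapsto(\langle g,u\rangle,u|_S)\in\mathbb R^{1+3s}$, and factor out the image of the rigid motions. Let $K$ be the image of $\{\|u\|\le1\}$. A linear functional on the quotient is a load balanced for $S=\varnothing$. So we can maximize it over $K$ within the factor $\alpha$.

We use the exchange argument of [7]. Choose successively a functional $\ell_i\ne0$ that vanishes on $x_1,\dots,x_{i-1}$, and an approximate maximizer $x_i\in K$. If the value is zero, replace the space by $\ker\ell_i$ and choose again. This gives a basis $x_1,\dots,x_k$ of the span of $K$, with $k\le3s+1$. The matrix $(\ell_i(x_j))$ is triangular, and $|\ell_i|\le\alpha\ell_i(x_i)$ on $K$. So the determinant of any $k$ points of $K$ is at most $k!\,\alpha^k$ times that of this basis, in modulus.

Now apply the oracle to the coordinate functionals of the basis. Whenever it finds a coordinate greater than $2$, exchange the corresponding basis vector for the new point. Each exchange doubles the determinant, so there are $O(k\ln(2\alpha k))$ exchanges. At the end, all coordinates on $K$ are at most $2\alpha$ in modulus.

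Let $u_i$ be the fields that gave the final $x_i$. Maximize $g$ over the fields $r+\sum\beta_iu_i$ that vanish on $S$, with $r$ rigid and $|\beta|\le\sqrt k$. This is linear algebra in dimension $O(s+1)$. The maximum is at least $W(g)/(2\alpha)$, and the strains are at most $k$. We obtain an $O((s+1)L)$-oracle, and Theorem 1 applies. □

## 4. Lattices and Michell's problem

Now let $d$ be arbitrary. Call $P$ *thick*, with constant $\kappa\ge1$, if the following holds for every node $a$ and every $\rho$ with $\operatorname{dist}(a,P\setminus\{a\})\le\rho\le\Delta$: the nodes within $\kappa\rho$ of $a$ have width at least $\rho/\kappa$ in every direction. The integer points of a cube are an example. Constants below may depend on $\kappa$.

**Lemma 5.** *If $P$ is thick and $\|u\|\le1$, then $u-r$ is $CL$-Lipschitz on $P$ for some rigid motion $r$.*

**Proof.** Apply Lemma 1 with a constant weight to the nodes within $\kappa\rho$ of $a$. By the width condition, the resulting motion satisfies $|u-r_{a,\rho}|\le C\rho$ at these nodes. By the same condition, the linear parts of $r_{a,\rho}$ and $r_{a,\rho'}$ differ by $O(1)$ when $\rho\le\rho'\le2\rho$. For $\rho=\Delta$ we can take one motion $r$ for all $a$. So the linear part of $r_{a,\rho}-r$ is $O(L)$. For a pair of nodes $a,b$ use $\rho=|a-b|$. □

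**Theorem 4.** *For thick $P$ and any supports, an $\varepsilon$-solution of (1) can be found in $n(L/\varepsilon)^{O(1)}$ operations.*

**Proof.** Let $\mathcal Z$ consist of the fields
$$A(x-s_{\rm top})+\sum_e\varphi_e(x)\,y_e.$$
Here $A$ is skew-symmetric, the $y_e$ are constant vectors with $\|y_e\|_\infty\le h$, and $y_{Q'Q}=A(s_Q-s_{Q'})$ on links between support cells. The first term is omitted if $S=\varnothing$. By (6), these fields vanish on $S$. Each $\varphi_ey_e$ is $C$-Lipschitz on $P$, and $O(L)$ of them are nonzero at a given node. Hence $\|z\|=O(L)$ on $\mathcal Z$.

Write a dual feasible field as $u=r+v$ by Lemma 5, and let $A$ be the linear part of $r$. Apply (6) to the constants $v(s_Q)=-r(s_Q)$ on support cells and $v(c)$ on the other cells. This shows that $u\in CL\,\mathcal Z$, up to a rigid motion if $S=\varnothing$.

Maximization over $\mathcal Z$ separates over the links, except for one linear program in $A$. That program has fixed dimension and $O(nL)$ constraints, so it is solved in linear time [12]. We obtain an $O(L^2)$-oracle, and Theorem 1 applies. □

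In *Michell's problem* we are given $n\ge2$ points $P_0\subset\mathbb Z^d$ that carry the supports and a balanced load $f$. They need not span $\mathbb R^d$. Any finite set of additional joints in $\mathbb R^d$ may be used. Let $W_*(f)$ be the infimum of the weight $\|w\|_1$ over all resulting trusses. In the next theorem $\Delta$ and $L$ refer to $P_0$.

**Theorem 5.** *In every fixed dimension, $n(L/\varepsilon)^{O(1)}$ operations suffice to find a truss that carries $f$ and has weight at most $(1+\varepsilon)W_*(f)$.*

**Proof.** Put $I=\lceil1/\varepsilon\rceil$ and $J=I+L$. Let $\delta$ be a power of $1/2$ comparable to $(\varepsilon/J)^2/C$, with $C$ large. Write $\rho(x)=\operatorname{dist}(x,P_0)$ and define
$$P=\bigcup_{j=0}^J\{x\in\delta^32^j\mathbb Z^d:\ \rho(x)\le8\cdot2^j\}\supseteq P_0.$$
This set has $O(nJ\delta^{-3d})$ points. After scaling by $\delta^{-3}$ it is integral, with logarithmic diameter $L'=O(J+\ln(1/\delta))$. In particular $\delta L'\le C\varepsilon$.

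We check that $P$ is thick with $\kappa=O(1)$. Put $\mu(x)=\delta^3\max(1,\rho(x))$. Each point $x$ of the region $\{\rho\le8\cdot2^J\}$ is within $C\mu(x)$ of a node. Since the lattices are nested, each node $a$ is at distance at least $\mu(a)/C$ from the others. Let $\mu(a)/C\le t\le\operatorname{diam}P$ and $R=\min(C_1t,\,8\cdot2^J)$, with $C_1$ large. Then $R\ge t/3$, and $a$ lies in a ball of radius $R$ contained in the region. Every point of that ball is within $R/2$ of a node. So the nodes within $3R$ of $a$ have width at least $R$ in every direction.

By Theorem 4, it remains to prove that the value of (1) on $P$ is at most $(1+C\varepsilon)W_*(f)$. Let $u$ be dual feasible on $P$. We construct a field on $\mathbb R^d$ that agrees with $u$ on $P_0$ and has strain at most $1+C\varepsilon$ in modulus on every segment. Weak duality then gives the claim.

Subtract the rigid motion of Lemma 5; it is added back at the end. Extend $u$ coordinatewise to a $CL'$-Lipschitz field on $\mathbb R^d$. Let $0\le j\le J$ and $h=2^j$. If $\rho(x),\rho(y)\le4h$ and $|x-y|=\delta^2h$, then $x$ and $y$ are within $C\delta^3h$ of nodes. Therefore
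$$|E_u(x,y)|\le(1+C\delta L')|x-y|^2.$$
Let $u_j$ be the convolution of $u$ with a smooth probability density at scale $\delta h$. It inherits this inequality when $\rho(x)\le2h$. Moreover $|u_j-u|\le CL'\delta h$ and $|\nabla^2u_j|\le CL'/(\delta h)$. By Taylor's formula, the symmetric part of $\nabla u_j$ has operator norm at most $1+C\varepsilon$ on $\{\rho\le2h\}$.

Let $\chi_j$ be the piecewise linear partition of unity on $[0,2^J]$ with knots $1,2,\dots,2^J$, where $\chi_0=1$ on $[0,1]$. Put $v=\sum_j\chi_j(\rho)u_j$. Then, almost everywhere on $\{\rho\le2^J\}$,
$$\nabla v=\sum_j\chi_j(\rho)\nabla u_j+\sum_j(u_j-u)\otimes\nabla\bigl(\chi_j(\rho)\bigr),$$
and the second sum is $O(\varepsilon)$. Adding bumps of radius $1/3$ and height $O(\varepsilon)$ makes $v=u$ on $P_0$. Fix $o\in P_0$. On the ball of radius $2^J$ about $o$, the symmetric gradient of $v$ has norm at most $1+C\varepsilon$.

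Finally, let $R_i=2^i\Delta$ for $i=1,\dots,I$. Apply (2) to $v$ on the ball of radius $2R_i$ about $o$, using an inscribed regular simplex. This gives a rigid motion $r_i$ with $|v-r_i|\le CR_i$ on that ball. Let $\psi_i$ be the radial function that falls linearly from $1$ to $0$ between the radii $R_i$ and $2R_i$. Put
$$\tilde u=\frac1I\sum_{i=1}^I\bigl(\psi_iv+(1-\psi_i)r_i\bigr).$$
The symmetric gradient of the $i$-th summand has norm at most $C$ in its annulus and at most $1+C\varepsilon$ elsewhere. The annuli have disjoint interiors, so that of $\tilde u$ has norm at most $1+C\varepsilon+C/I$ almost everywhere. Since $\tilde u$ is Lipschitz, the same bound holds for its strain on every segment. Also $\tilde u=u$ on $P_0$. Rescaling $\varepsilon$ finishes the proof. □

## 5. Concluding remarks

Remarks 1 and 2 compare the results with earlier work, and Remark 3 states their limits.

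**Remark 1.** The methods of [4, 5, 6] read all $m$ bars, so on problem (1) they need $\Omega(n^2)$ operations. The same holds for member adding [13], which tests the strain of every candidate bar. The estimates of [4, 5] also depend on the size of the solution. For $\Delta=n^{O(1)}$ and fixed $\varepsilon$, Theorems 2, 4 and 5 are within a polylogarithmic factor of the input size. Theorem 3 is within a factor $n^{o(1)}$ of it when $s=n^{o(1)}$. Fast solvers such as [14] address a different task, the stiffness equations of a given well-shaped truss. Duality for Michell's problem is developed in [15]. We know of no earlier approximation scheme for that problem with a proved polynomial running time.

**Remark 2.** The closest algorithmic result is the nearly linear scheme for geometric transportation [16], a scalar analogue of (1). It relies on a sparse graph that preserves distances and on a multiscale description of Lipschitz functions. Examples 1 and 2 show that neither carries over to arbitrary trusses. The passage from a crude dual oracle to an accurate solution in Theorem 1 is taken from [9], and the iteration on residual loads from [10]. Identity (2) is related to the description of stresses in complete bipartite frameworks [17]. Attaching a convex set of polynomials to each location and scale follows the approach to Whitney's extension problem in [18]. The corrector in Lemma 3 is modeled on the classical bending fields of beams and plates, and Lemma 5 is a discrete form of the familiar Korn inequality in $L^\infty$ with a logarithmic loss. The main new steps are Lemmas 2 and 4, the treatment of supports in Theorem 2, and the reduction of torsion to a circulation in Theorem 3.

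**Remark 3.** The exponents of $L/\varepsilon$ are large and have not been optimized, and interior point methods remain better at high accuracy. We treat one load and allow every bar, so obstacles are not covered. For node sets in space that are not thick, we have not removed the polynomial dependence on the number of supports.

**Example 1.** Take the nodes $(0,i)$ and $(H,i)$ for $1\le i\le n/2$, with $H\gg n$ and no supports. Fix a left node $a$ and a right node $b$, and let $\langle f,u\rangle=e_{ab}(u)$. The bar $ab$ carries this load with weight $1$. Displace $a$ horizontally by $-3H/2$ and the other left nodes by $H/2$. Displace $b$ by $3H/2$ and the other right nodes by $-H/2$. Every other bar has strain at most $1$ in modulus, while $e_{ab}\to3$ as $H\to\infty$. So deleting any one of the $n^2/4$ long bars nearly triples the optimal weight for some load. The sparse set of bars must therefore depend on the load, as it does in Lemma 2. ∎

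**Example 2.** Take the nodes $(0,0)$, $(H,1)$ and $(2H,0)$, and move the middle one vertically by $H^2$. All strains are at most $1$. Yet after subtracting any rigid motion the Lipschitz constant is of order at least $H$. Thus for general nodes Lemma 5 fails by a factor polynomial in $\Delta$. The norms $|\cdot|_Q$ of Section 3 include such displacements with their correct amplitude. ∎
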